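\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb}

\newtheorem{theo}{{\sc Theorem}}[section]
\newtheorem{cor}[theo]{{\sc Corollary}}
\newtheorem{lem}[theo]{{\sc Lemma}}
\newtheorem{claim}[theo]{{\sc Claim}}
\theoremstyle{remark}
\newtheorem{remark}[theo]{{\sc Remark}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathcal M_1}
\newcommand{\Sbar}{\overline{\Sigma}}
\newcommand{\dbl}{d_{\rm BL}}

\begin{document}

\title[A short proof of an LDP for random matrix ensembles]
{A short proof of the large deviation principle of Eichelsbacher and Stolz}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In 2006, Eichelsbacher and Stolz established a large deviation principle
for empirical eigenvalue measures, designed for the ten symmetry classes of
mesoscopic physics. It concerns particles on a closed interval, with
repulsion $|x^\gamma-y^\gamma|^\beta$ and with continuous weights that
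converge locally uniformly and decay fast enough at infinity. We give a
short elementary proof of their theorem and drop several of its
hypotheses. The lower bound comes from stretching a single independent
sample of the target measure in such a way that no factor of the repulsion
decreases. It needs no quantiles, smoothing, entropy or potential theory.
\end{abstract}

\maketitle

Dyson's three classes of random Hamiltonians (\cite{Dyson}) became ten when
superconducting and chiral systems were taken into account (\cite{HHZ}).
The eigenvalue densities of the invariant ensembles in these classes have a
common shape, and Eichelsbacher and Stolz used this to treat their large
deviations in a single theorem, \cite[Thm.~3.1]{ES}. The purpose of this
note is to give a simpler proof of that theorem.

The prototype is the GOE, whose eigenvalues have a joint density
proportional to $\prod_{i<j}|x_i-x_j|\exp(-\frac n2\sum_i x_i^2)$. Ben
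Arous and Guionnet showed in \cite{BAG} that the empirical measure of these
eigenvalues obeys a Large Deviation Principle (LDP), with rate function
$$
I(\mu)=\frac12\iint\log|x-y|^{-1}\,\mu(dx)\,\mu(dy)
+\frac12\int x^2\,\mu(dx)+{\rm const}.
$$
Here and below, an LDP with speed $n^2$ and good rate function $I$ for
probability measures $\nu_n$ means that $I$ takes values in $[0,\infty]$
and that
\begin{itemize}
\item the sets $\{I\le h\}$, $h\in\R$, are compact,
\item $\limsup_n n^{-2}\log\nu_n(A)\le-\inf_A I$ for closed $A$,
\item $\liminf_n n^{-2}\log\nu_n(G)\ge-\inf_G I$ for open $G$.
\end{itemize}

The laborious part of such a result is the lower bound. Given a possibly
singular measure $\mu$ of finite energy, one must find configurations that
resemble $\mu$, have almost no excess energy, and fill enough Lebesgue
volume. There are three established methods. The first places the particles
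near the quantiles of $\mu$ and compares singular Riemann sums with the
energy. It either treats neighbouring particles separately (\cite{BAG},
\cite{ES}, \cite[Sec.~2.6]{AGZ}) or begins by smoothing $\mu$ (\cite{HP},
\cite{Butez}). The second rests on Fekete points and Bernstein--Markov
inequalities (\cite{BLW}, \cite{BLTW}). The third, and the shortest we
know, applies Jensen's inequality or the Gibbs variational principle to
$\mu^{\otimes n}$ (\cite{DLR}, \cite{Berman}, \cite{GZ},
\cite[Ch.~3]{Serfaty}). It requires $\mu$ to have finite entropy, so it has
to be completed by approximating $\mu$ in energy by absolutely continuous
measures. This is hypothesis (H3) in \cite{Berman} and (A2$'$) in
\cite{GZ}. For the logarithmic kernel it can be checked by mollifying and
using the convexity of the energy, as in \cite[Sec.~2.2]{Butez}. The recent
LDP of Wang and Zeng for varying potentials and temperatures
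(\cite{WZ}) uses $U$-statistics for the lower bound, and it too imposes a
separate condition on the measures of finite rate.

We take the energy and the volume from two different sources. An
independent sample from $\mu$ has the right energy on average, however
singular $\mu$ may be, and this yields \emph{one} good configuration. We
order its points by modulus and multiply them by increasing factors
slightly larger than $1$. No factor of the repulsion decreases, and the
stretched configurations fill a box of volume $e^{-O(n\log n)}$, which is
all that speed $n^2$ requires. Thus the approximation step and the change
of measure both disappear, and no estimate on close pairs of particles
takes their place. The exponent $\gamma$ causes no extra work. As for the
upper bound, we obtain it for all closed sets, together with the goodness
of the rate function, from one compactness argument, without passing
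through a weak LDP and exponential tightness.

The ingredients have precedents. Averaging the discrete energy over
$\mu^{\otimes n}$ is classical in the theory of the transfinite diameter
(see \cite[Ch.~III]{ST}) and is also part of the third method. Ordered
perturbations, in additive form, are applied to quantiles in \cite{BAG} and
\cite{ES}. Comparing an integral with a single value of its integrand is
the principle of the second method. Our upper bound combines a variant of
the truncation of \cite{BAG} with Hardy's idea of compactifying
(\cite{Hardy}). The contribution of this note is to apply an ordered
dilation to a random sample, a combination we have not seen elsewhere. It
is tied to dimension one, whereas \cite{DLR}, \cite{Berman}, \cite{GZ} and
\cite{WZ} cover other spaces and other temperature regimes.

Section \ref{sec:ens} recalls the densities that motivate the theorem.
Section \ref{sec:ldp} contains its statement and the whole proof. Section
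\ref{sec:gauss} returns to the Gaussian ensembles, some of which need a
small extension because their weights fail to converge to the limiting
weight at the origin.

\section{Eigenvalue densities of Hamiltonian ensembles}
\label{sec:ens}

The following formulae are derived in \cite[Sec.~2 and 4]{ES} and serve
here only as examples. In each of the ten symmetry classes, the Gaussian
ensemble with variances of order $1/n$ leads to $p(n)$ points with joint
density proportional to
\begin{equation}\label{gauss}
\prod_{1\le i<j\le p(n)}|x_i^\gamma-x_j^\gamma|^\beta\
\prod_{i=1}^{p(n)}x_i^{\alpha(n)}e^{-n\tau x_i^2},
\end{equation}
where $\beta\in\{1,2,4\}$ and $\tau>0$.

\begin{description}
\item[Wigner--Dyson classes] The points are the eigenvalues, counted
without multiplicity, and $\gamma=1$, $\alpha(n)=0$, $p(n)=n$.
\item[Chiral classes] The points are the distinct positive eigenvalues, and
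$\gamma=2$, $p(n)\le n/2$, $\alpha(n)=\beta(n-2p(n))+\beta-1$.
\item[Bogoliubov--de Gennes (BdG) classes] The points are again the
distinct positive eigenvalues, $\gamma=2$, the exponent $\alpha(n)\ge0$ is
bounded, and $p(n)$ is $n$ or $\lfloor n/2\rfloor$.
\end{description}

\section{The LDP for the empirical measure}
\label{sec:ldp}

Fix $\beta>0$, $\gamma\in\N=\{1,2,\dots\}$ and a closed interval
$\Sigma\subseteq\R$ with nonempty interior. Let $p=p(n)$ be positive
integers with $p/n\to\kappa\in\,]0,\infty[$, and let
$w_n:\Sigma\to[0,\infty[$ be continuous. Denote by $P_n$ the measure on
$\Sigma^p$ with Lebesgue density
\begin{equation}\label{density}
f_n(x)=\prod_{1\le i<j\le p}|x_i^\gamma-x_j^\gamma|^\beta\
\prod_{i=1}^p w_n(x_i)^n .
\end{equation}
Put $Z_n=P_n(\Sigma^p)$, $Q_n=P_n/Z_n$ and
$L_n(x)=\frac1p\sum_{i=1}^p\delta_{x_i}$. The space $\M(X)$ of Borel
probability measures on a metrizable space $X$ always carries the weak
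topology. Our hypotheses on the weights are these:
\begin{itemize}
\item[(a1)] $w_n\to w$ uniformly on compact subsets of $\Sigma$, and
$w\not\equiv0$.
\item[(a2)] For unbounded $\Sigma$, there are $\epsilon>0$ and $n_0$ with
$$
|x|^{\gamma\kappa(\beta\vee1)+\epsilon}\sup_{n\ge n_0}w_n(x)\to0
\qquad\text{as }|x|\to\infty .
$$
\end{itemize}
For $\mu\in\M(\Sigma)$ define
\begin{equation}\label{H}
H(\mu)=\iint\Bigl(\frac{\beta\kappa^2}{2}\log|x^\gamma-y^\gamma|^{-1}
-\frac\kappa2\log\bigl(w(x)w(y)\bigr)\Bigr)\,\mu(dx)\,\mu(dy).
\end{equation}
The integrand is bounded below by Lemma \ref{kernel}, so
$H(\mu)\in\,]-\infty,\infty]$.

\begin{theo}\label{main}
Assume {\rm (a1)} and {\rm (a2)}. Then $0<Z_n<\infty$ for large $n$, and
$$
c:=\lim_{n\to\infty}\frac1{n^2}\log Z_n=-\inf H
$$
exists and is finite. The laws $Q_n\circ L_n^{-1}$ obey an LDP on
$\M(\Sigma)$ with speed $n^2$ and good rate function $I=H+c$.
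\end{theo}

\begin{cor}
Assume in addition that $I$ vanishes at only one point $\mu^*$, and let
$\Lambda_n$ be random vectors with laws $Q_n$ on a common probability
space. Then $L_n(\Lambda_n)\to\mu^*$ almost surely.
\end{cor}

\begin{proof}[Proof of the corollary]
Being good, $I$ has a positive infimum outside any open neighbourhood of
$\mu^*$. Now apply the upper bound and the Borel--Cantelli lemma to a
countable base of such neighbourhoods.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Thm.~3.1]{ES}. There it is further
assumed that $w$ has finitely many zeros, that these include the zeros of
$w_n$, that $\log w_n$ converges locally uniformly, that $\log w$ is
locally Lipschitz off the zeros, and that $\Sigma\subseteq[0,\infty[$ for
even $\gamma$. The statement in \cite{ES} displays $H(\mu)$ as
$$
\frac{\beta\kappa^2}2\iint\log|x^\gamma-y^\gamma|^{-1}\,\mu(dx)\,\mu(dy)
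-\kappa\int\log w\,d\mu ,
$$
and the proof there reads this as \eqref{H}, which avoids $\infty-\infty$.
The constant is printed as $-c$. This is a misprint: both the last step of
that proof and the requirement $\inf I=0$ give $+c$.
\end{remark}

\begin{remark}\label{facts}
Apart from basic integration theory, we use only the following textbook
facts on weak convergence (see \cite[Ch.~11]{Dudley}). If $X$ is compact
and metrizable, then $\M(X)$ is compact, and $\mu\mapsto\iint
g\,d\mu\,d\mu$ is continuous for continuous $g:X^2\to\R$. For a Borel set
$Y\subseteq X$, $\M(Y)$ is a topological subspace of $\M(X)$. The topology
of $\M(\Sigma)$ is induced by the metric
$\dbl(\mu,\nu)=\sup_g|\int g\,d\mu-\int g\,d\nu|$, where $g$ runs over the
$1$-Lipschitz functions bounded by $1$. Finally, the empirical measures of
an i.i.d.\ sequence converge almost surely to the common law.
\end{remark}

We begin the {\it proof} of Theorem \ref{main} by distributing the weights
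over the pairs of particles. Set $u_n=w_n^{n/p}$, $u=w^{1/\kappa}$ and
$$
k_n(x,y)=|x^\gamma-y^\gamma|^\beta u_n(x)u_n(y),\qquad
k(x,y)=|x^\gamma-y^\gamma|^\beta u(x)u(y).
$$
Since every index belongs to $p-1$ pairs,
\begin{equation}\label{pairs}
f_n(x)=\prod_{i<j}k_n(x_i,x_j)\prod_i u_n(x_i),\qquad
H(\mu)=\frac{\kappa^2}2\iint\log\frac1k\,d\mu\,d\mu .
\end{equation}

\begin{lem}\label{kernel}
~
\begin{itemize}
\item[(i)] $u_n\to u$ uniformly on compact sets, and
$\limsup_n\int_\Sigma u_n(x)\,dx<\infty$.
\item[(ii)] $k_n\to k$ uniformly on $\Sigma^2$. The function $k$ is
continuous and bounded, and it tends to $0$ as $|x|\vee|y|\to\infty$.
\end{itemize}
\end{lem}

\begin{proof}
By (a1) and $n/p\to1/\kappa$, both convergences hold uniformly on compact
sets. Let $\rho=\gamma(\beta\vee1)+\epsilon/(2\kappa)$, with any
$\epsilon>0$ if $\Sigma$ is bounded. Raising (a2) to the power $n/p$, we
find $C$ such that $u_n(x)\le C(1+|x|)^{-\rho}$ on $\Sigma$ for all large
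$n$. As $\rho>1$, this proves (i). From
$|x^\gamma-y^\gamma|\le(1+|x|)^\gamma(1+|y|)^\gamma$ we get
$$
k_n(x,y)\le C^2\bigl((1+|x|)(1+|y|)\bigr)^{\gamma\beta-\rho}
$$
for large $n$, and hence the same bound for $k$. As $\rho>\gamma\beta$,
this proves (ii).
\end{proof}

Multiplying all weights by a constant $e^{-b}$ leaves $Q_n$ unchanged, adds
$\kappa b$ to $H$, and subtracts $\kappa b+o(1)$ from $n^{-2}\log Z_n$. We
may therefore assume that $k\le1$.

\medskip

For the {\it upper bound}, let $\Sbar$ be the closure of $\Sigma$ in
$[-\infty,\infty]$. Extended by zero, $k$ is continuous on $\Sbar^2$, and
\eqref{pairs} defines $H$ on the compact space $\M(\Sbar)$, with $H=\infty$
outside $\M(\Sigma)$. As $\eta\downarrow0$, the continuous functions
$$
H_\eta(\mu)=\frac{\kappa^2}2\iint\log\frac1{k+\eta}\,d\mu\,d\mu
$$
increase to $H$. Hence the sets $\{H\le h\}=\bigcap_\eta\{H_\eta\le h\}$
are compact subsets of $\M(\Sigma)$.

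Let $A$ be closed in $\M(\Sigma)$, and take a real number $h<\inf_AH$. The
closure $\overline A$ of $A$ in $\M(\Sbar)$ adds only points outside
$\M(\Sigma)$, so $H>h$ on $\overline A$. The nested open sets
$\{H_\eta>h\}$ thus cover the compact set $\overline A$, and one of them
contains it. Fix the corresponding $\eta$. For large $n$ we have
$k_n\le k+\eta$. Since $k$ vanishes on the diagonal, $L_n(x)\in A$ then
implies
\begin{align*}
\prod_{i<j}k_n(x_i,x_j)
&\le\eta^{-p/2}\prod_{i,j=1}^p\bigl(k(x_i,x_j)+\eta\bigr)^{1/2}\\
&=\eta^{-p/2}e^{-p^2H_\eta(L_n(x))/\kappa^2}
\le\eta^{-p/2}e^{-p^2h/\kappa^2}.
\end{align*}
Integrating against $\prod_iu_n(x_i)\,dx_i$ and using Lemma
\ref{kernel}~(i) gives $P_n(L_n\in A)\le e^{-p^2h/\kappa^2+O(n)}$. Letting
$h\uparrow\inf_AH$, we conclude that
\begin{equation}\label{upper}
\limsup_{n\to\infty}\frac1{n^2}\log P_n(L_n\in A)\le-\inf_AH .
\end{equation}

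\medskip

The {\it lower bound} asserts that for open $G\subseteq\M(\Sigma)$ and
$\mu\in G$ with $H(\mu)<\infty$,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac1{n^2}\log P_n(L_n\in G)\ge-H(\mu).
\end{equation}
Let $D$ be the set of interior points $x\ne0$ of $\Sigma$ with $w(x)>0$. It
is open in $\R$, and it is nonempty by (a1).

\begin{claim}
It suffices to prove \eqref{lower} when $\mu$ is concentrated on a compact
set $K\subset D$.
\end{claim}

\begin{proof}
As $H(\mu)<\infty$, we have $k>0$ almost everywhere for $\mu\otimes\mu$. So
$\mu$ charges neither points nor $\{w=0\}$, and $\mu(D)=1$. Take compact
sets $K\subset D$ with $\mu(K)\to1$. The conditioned measures
$\mu(\,\cdot\,|K)$ eventually lie in $G$, and
$H(\mu(\,\cdot\,|K))\le H(\mu)/\mu(K)^2$ because $k\le1$.
\end{proof}

The next inequality replaces all estimates on close pairs.

\begin{lem}\label{stretch}
If $a,b\in\R$, $|a|\le|b|$ and $1\le s\le t$, then $|tb-sa|\ge|b-a|$.
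\end{lem}

\begin{proof}
Changing both signs if necessary, assume $b\ge|a|$. Then
$tb-sa\ge s(b-a)\ge b-a\ge0$.
\end{proof}

Let $\mu$ and $K$ be as in the claim, and choose $r>0$ such that $G$
contains the $\dbl$-ball of radius $2r$ around $\mu$. We first select one
configuration. By the law of large numbers, the set
$\Omega_n=\{x\in K^p:\dbl(L_n(x),\mu)<r\}$ satisfies
$\mu^{\otimes p}(\Omega_n)\to1$. The function
$$
S(x)=\sum_{i<j}\log\frac1{k(x_i,x_j)}
$$
is nonnegative and has mean $p(p-1)H(\mu)/\kappa^2$ under
$\mu^{\otimes p}$. So for large $n$ there is a point
$x=x^{(n)}\in\Omega_n$ with
\begin{equation}\label{sample}
S(x)\le\frac{p(p-1)H(\mu)}{\kappa^2\,\mu^{\otimes p}(\Omega_n)}
=n^2H(\mu)+o(n^2).
\end{equation}
Relabel its coordinates so that $|x_1|\le\dots\le|x_p|$, and stretch it
into the box
$$
B_n=\Bigl\{(t_1x_1,\dots,t_px_p):\
1+\frac{i-1}{p^2}\le t_i\le1+\frac{i}{p^2}\ \text{ for all }i\Bigr\},
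$$
whose volume is $p^{-2p}\prod_i|x_i|$. Let $y\in B_n$. Since
$1\le t_1\le\dots\le t_p$, Lemma \ref{stretch} with
$(a,b,s,t)=(x_i^\gamma,x_j^\gamma,t_i^\gamma,t_j^\gamma)$ gives
\begin{equation}\label{repulsion}
|y_i^\gamma-y_j^\gamma|\ge|x_i^\gamma-x_j^\gamma|\qquad(i<j).
\end{equation}
Moreover $|y_i-x_i|\le\frac1p\max_{z\in K}|z|$ for all $i$, and
$\dbl(L_n(y),L_n(x))$ obeys the same bound. Fix a compact neighbourhood
$K'\subset D$ of $K$. For large $n$, every $y\in B_n$ then has its
coordinates in $K'$ and satisfies $L_n(y)\in G$. On $K'$ the function $u$
is uniformly continuous and bounded away from zero, and $u_n\to u$
uniformly. Hence there are positive numbers $\theta_n\to1$, independent of
$y$ and $i$, with $u_n(y_i)\ge\theta_nu(x_i)$ for large $n$. Inserting this
and \eqref{repulsion} into \eqref{density}, where $w_n^n=u_n^p$, we obtain
$$
f_n(y)\ge\theta_n^{p^2}\prod_{i<j}|x_i^\gamma-x_j^\gamma|^\beta
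\prod_iu(x_i)^p=\theta_n^{p^2}e^{-S(x)}\prod_iu(x_i).
$$
With $m=\min_{z\in K}|z|u(z)>0$, integration over $B_n$ yields
$$
P_n(L_n\in G)\ge\theta_n^{p^2}\Bigl(\frac m{p^2}\Bigr)^pe^{-S(x)}
=e^{-S(x)+o(n^2)} .
$$
By \eqref{sample}, this proves \eqref{lower}.

\medskip

It remains to normalize. On a nondegenerate compact interval $J\subset D$,
$k(x,y)$ is at least a positive multiple of $|x-y|^\beta$, so $H$ is finite
at the uniform distribution on $J$. Thus $0\le\inf H<\infty$. Taking
$A=G=\M(\Sigma)$ in \eqref{upper} and \eqref{lower} shows that
$n^{-2}\log Z_n\to-\inf H$. Subtracting this limit from \eqref{upper} and
\eqref{lower} gives both bounds for $Q_n$ with $I=H-\inf H$, whose level
sets we have seen to be compact. This completes the proof of Theorem
\ref{main}.\qed

\section{Application to the Gaussian ensembles}
\label{sec:gauss}

\subsection{LDP for the Wigner--Dyson classes}

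Here $\Sigma=\R$ and $w_n(x)=e^{-\tau x^2}$ for all $n$. Theorem \ref{main}
gives the LDP of \cite{BAG}, with
$$
I(\mu)=\frac\beta2\iint\log|x-y|^{-1}\,\mu(dx)\,\mu(dy)
+\tau\int x^2\,\mu(dx)+c .
$$
This formula and the next one for $I$ are to be read as in \eqref{H}.

\subsection{LDP for the chiral and BdG classes}

Suppose that $p(n)/n\to\kappa>0$. The density \eqref{gauss} corresponds to
$\Sigma=[0,\infty[$ and
$$
w_n(x)=x^{\alpha(n)/n}e^{-\tau x^2},\qquad w(x)=x^ae^{-\tau x^2},
$$
where $a=\lim\alpha(n)/n$ equals $\beta(1-2\kappa)$ in the chiral classes
and $0$ in the BdG classes. Condition (a2) always holds, and (a1) holds if
$a>0$. If $a=0$ and $\alpha(n)>0$, however, then $w_n(0)=0$ and $w(0)=1$.
When this happens for infinitely many $n$, neither (a1) nor its stronger
form in \cite{ES} is satisfied. The following extension covers this case.

\begin{cor}\label{origin}
Theorem \ref{main} remains true if {\rm (a2)} is kept and {\rm (a1)} is
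replaced by the following condition: there is a continuous
$w:\Sigma\to[0,\infty[$, $w\not\equiv0$, such that $w_n\to w$ uniformly on
compact subsets of $\Sigma\setminus\{0\}$ and $w_n\vee w\to w$ uniformly on
compact subsets of $\Sigma$.
\end{cor}

\begin{proof}
The weights $w_n\vee w$ satisfy (a1) and (a2), with the same limit $w$.
This gives all the properties of $k$ and $H$ used above. It also gives
\eqref{upper}, because enlarging the weights enlarges $P_n$. The proof of
\eqref{lower} used the convergence of the weights only on $K'$, which does
not contain $0$. The normalization step is unchanged.
\end{proof}

For $a=0$ we have $(w_n\vee w)(x)=(x\vee1)^{\alpha(n)/n}e^{-\tau x^2}$, so
Corollary \ref{origin} applies. Hence, whenever $\kappa>0$, the Gaussian
chiral and BdG ensembles obey the LDP with speed $n^2$ and good rate
function
$$
I(\mu)=\frac{\beta\kappa^2}2\iint\log|x^2-y^2|^{-1}\,\mu(dx)\,\mu(dy)
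-\kappa\int\log\bigl(x^ae^{-\tau x^2}\bigr)\,\mu(dx)+c .
$$

\end{document}
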